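\documentclass[letterpaper,12pt]{article}
\usepackage[total={6in, 8in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\NSB}{\mathrm{NSB}}

\title{Nesterov Acceleration under Relatively Bounded Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study unconstrained, $\mu$-strongly-convex-strongly-concave, $L$-smooth minimax problems whose coupling is bounded relative to the local curvature: the skew part of the Jacobian of the saddle operator is at most $\tan\theta$ times its symmetric part. Let $\kappa=L/\mu$. For each fixed $\theta<\pi/2$, bilinearly coupled problems of this kind can be solved with $\widetilde O(\sqrt\kappa)$ gradients. We prove that general coupling rules out this rate at every positive angle. For $\kappa\ge128$ and in high enough dimension, every deterministic first-order method needs
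\[
\Omega\left(\frac{\kappa^{1/(1+\cos\theta)}}{\log\kappa}\,\log\frac1\epsilon\right)
\]
queries to reduce the distance to the solution by a factor $\epsilon\le1/2$. We also give a method that uses no operator decomposition and needs $O(\kappa^{1/2+C\theta^2}\log\frac1\epsilon)$ queries, where $C$ is a large absolute constant. The optimal deterministic exponent of $\kappa$ is therefore $\frac12+\Theta(\theta^2)$, and it tends to $1$ as $\theta\to\pi/2$. For sufficiently small $\theta$, it is strictly below the exponent for general strongly monotone operators with the same Jacobian bound, which is at least $\frac12+\frac{\theta}{2\pi}$.
\end{abstract}

\section{Introduction}

Consider the minimax problem
\[
\min_{x\in\R^{d_x}}\max_{y\in\R^{d_y}}\ \cL(x,y),
\]
where $\cL$ is $\mu$-strongly-convex-strongly-concave (SCSC) and its saddle operator $T=(\nabla_x\cL,-\nabla_y\cL)$ is $L$-Lipschitz. Write $\kappa=L/\mu$. If the two players do not interact, each can run Nesterov's accelerated gradient method (NAG), at a cost of order $\sqrt\kappa$. If they interact arbitrarily, the optimal cost is of order $\kappa$ \cite{zhang}. We ask how much interaction is compatible with acceleration.

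Existing answers measure the interaction by a global Lipschitz constant. Motivated by Asplund's theorem \cite{asplund}, Lee, Ryu, and Yun \cite{nod} assume separate oracles for the parts of a decomposition $T=\nabla\phi+S$, with $\phi$ strongly convex and $S$ monotone. Their method NOD has cost of order $\sqrt{L_\phi/\mu}+L_S/\mu$, where $L_\phi$ and $L_S$ are the Lipschitz constants of the two parts. They ask what can be achieved for non-bilinear coupling with evaluations of $T$ alone. If $L_{xy}$ bounds the mixed Hessian, Podlipnova et al.\ \cite{podlipnova} recently showed that the answer is of order $\sqrt{\kappa(1+L_{xy}/\mu)}$, so the upper bound of Wang and Li \cite{wangli} is tight up to logarithms.

These bounds compare the largest coupling with the smallest curvature, although the two may occur at different points and in different directions. We compare them at the same point and in the same directions:
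\begin{equation}
\bigl\lVert(\nabla^2_{xx}\cL)^{-1/2}\,\nabla^2_{xy}\cL\,(-\nabla^2_{yy}\cL)^{-1/2}\bigr\rVert\le\tan\theta
\quad\text{everywhere}.
\label{eq:intro}
\end{equation}
We call $\theta\in(0,\pi/2)$ the \emph{coupling angle}. Definition~\ref{def:angle} states the condition without second derivatives. The Asplund decomposition of a monotone matrix consists of its symmetric and skew parts, so \eqref{eq:intro} says that the cyclically monotone part of each Jacobian controls its acyclic part. The condition allows $L_{xy}$ to be a constant fraction of $L$. For fixed $\theta$, all the guarantees above are then linear in $\kappa$.

There is good reason to expect the cost $\sqrt\kappa$ under \eqref{eq:intro}. For bilinear coupling, it is attainable up to logarithms at every fixed angle. For general coupling with $\theta<\pi/4$, alternating best responses contract near the solution with asymptotic factor at most $\tan^2\theta$, independently of $\kappa$, and each best response can be computed by NAG.

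We show that this expectation is false, and we determine the order of the loss in the exponent. For deterministic methods in unrestricted dimension, the exponents of $\kappa$ are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lll}
\hline
Problems with angle $\theta$ & Exponent of $\kappa$ & \\
\hline
Minimax, bilinear coupling & $\frac12$ & Proposition~\ref{prop:bilinear}\\
Minimax, general coupling & $\ge\frac1{1+\cos\theta}\ge\frac12+\frac{\theta^2}{8}$ & Theorem~\ref{thm:lower}\\
 & $\le\min\{1,\frac12+C\theta^2\}$ & Corollary~\ref{cor:upper}\\
Strongly monotone operators & $\ge\frac{\pi}{2(\pi-\theta)}\ge\frac12+\frac{\theta}{2\pi}$ & Proposition~\ref{prop:operator}\\
\hline
\end{tabular}
\end{center}

The two middle rows are our main results. The first and last rows adapt classical arguments and are included for comparison. The lower bound shows that general coupling is polynomially harder than bilinear coupling even when it is arbitrarily weak in the sense of \eqref{eq:intro}. The gap between the exponents approaches its largest possible value, $1/2$, as $\theta\to\pi/2$. With the parameters $(\mu,L,L_{xy})$, the corresponding gap is at most $1/4$ \cite{podlipnova}.

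The upper bound is attained by a new recursive method, \textbf{N}esterov acceleration with \textbf{S}oft \textbf{B}est responses (NSB). It shows that, at sufficiently small angles, nonlinear minimax problems are polynomially easier than monotone equations. Our constant $C=2^{30}$ is very large, so this bound improves on the exponent $1$ only for very small $\theta$. It identifies the order $\theta^2$, but we do not determine the exact exponent.

\section{Preliminaries}

Throughout, $\norm{\cdot}$ is the Euclidean norm or the induced operator norm, $z=(x,y)$, and $t_+=\max\{t,0\}$.

\subsection{Functions and operators}

A differentiable function $\cL$ is $\mu$-SCSC if it is $\mu$-strongly convex in $x$ and $\mu$-strongly concave in $y$. Its saddle operator
\[
T=(T_x,T_y)=(\nabla_x\cL,-\nabla_y\cL)
\]
is then $\mu$-strongly monotone. It has a unique zero $z_\star$, the saddle point, and
\begin{equation}
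\mu\norm{z-z_\star}\le\norm{T(z)}\qquad\text{for all }z.
\label{eq:resdist}
\end{equation}
We call $\cL$ $L$-smooth if $T$ is $L$-Lipschitz. For $\lambda\ge0$ and a center $c=(c_x,c_y)$, we write
\[
\cL^{\lambda,c}(x,y)=\cL(x,y)+\frac\lambda2\norm{x-c_x}^2-\frac\lambda2\norm{y-c_y}^2 .
\]
The saddle operator of this function is $T(z)+\lambda(z-c)$.

\subsection{Oracles}

A \emph{query} at $z$ returns $T(z)$ and $\cL(z)$. Our algorithms use only $T(z)$, which is the single-evaluation oracle of \cite{nod}. A deterministic method knows the class parameters and a starting point $z_0$. It chooses each query, and finally its output, as an arbitrary function of the previous answers. A point $z$ is \emph{$\epsilon$-accurate} if $\norm{z-z_\star}\le\epsilon\norm{z_0-z_\star}$. We always take $0<\epsilon\le1/2$.

We use two standard guarantees. NAG finds an $\epsilon$-accurate minimizer of an $L$-smooth, $\mu$-strongly convex function with $O(\sqrt\kappa\log\frac\kappa\epsilon)$ gradients, and the exponent $1/2$ is optimal \cite{ny,nesterov}. The extragradient method finds an $\epsilon$-accurate saddle point of an $L$-smooth, $\mu$-SCSC function with $O(\kappa\log\frac1\epsilon)$ queries \cite{mokhtari}.

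\subsection{The coupling angle}

Given two points, $\Delta$ denotes the difference between the values of a quantity at those points. Monotonicity of $T$ says that the sum of
\[
P=\inner{\Delta T_x,\Delta x}\qquad\text{and}\qquad Q=\inner{\Delta T_y,\Delta y}
\]
is nonnegative. We require that this remain true when the players are weighted unequally, in the spirit of Rosen's diagonal concavity \cite{rosen}. For $\theta\in(0,\pi/2)$, set
\[
p=1+\cos\theta,\qquad a=1-\cos\theta .
\]

\begin{definition}
\label{def:angle}
A differentiable convex-concave function is \emph{$\theta$-coupled} if, for every pair of points,
\begin{equation}
pP+aQ\ge0\qquad\text{and}\qquad aP+pQ\ge0 .
\label{eq:angle}
\end{equation}
We write $\cF(\mu,L,\theta)$ for the class of $\mu$-SCSC, $L$-smooth, $\theta$-coupled functions on $\R^{d_x}\times\R^{d_y}$, over all finite dimensions.
\end{definition}

Condition \eqref{eq:angle} is preserved by sums, positive scaling, separate affine substitutions in $x$ and $y$, and exchange of the players. In particular, $\cL\in\cF(\mu,L,\theta)$ implies $\cL^{\lambda,c}\in\cF(\mu+\lambda,L+\lambda,\theta)$. The next lemma relates \eqref{eq:angle} to the matrix inequality
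\begin{equation}
|u^\top Mv|\le\tan\theta\,\sqrt{(u^\top Au)(v^\top Dv)}\qquad\text{for all }u,v.
\label{eq:matrix}
\end{equation}

\begin{lemma}
\label{lem:angle}
\leavevmode
\begin{enumerate}
\item[(a)] A $C^2$ convex-concave function on a product of open convex sets is $\theta$-coupled if and only if $A=\nabla^2_{xx}\cL$, $M=\nabla^2_{xy}\cL$, and $D=-\nabla^2_{yy}\cL$ satisfy \eqref{eq:matrix} everywhere.
\item[(b)] Let $\cL\in\cF(\mu,L,\theta)$. For each pair of points, there are symmetric matrices $A,D\succeq\mu I$ and a matrix $M$ satisfying \eqref{eq:matrix} such that
\[
\Delta T_x=A\Delta x+M\Delta y,\qquad \Delta T_y=D\Delta y-M^\top\Delta x .
\]
If the coupling is bilinear, $M$ can be taken to be the coupling matrix.
\item[(c)] If $\cL\in\cF(\mu,L,\theta)$ and $\Delta T_x=0$, then $\mu\norm{\Delta x}^2\le Q\sin^2\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By differentiation and integration along segments, the first inequality in \eqref{eq:angle} is equivalent to
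\[
p\,u^\top Au+2\cos\theta\;u^\top Mv+a\,v^\top Dv\ge0
\]
at every point and for all $u,v$. Replace $u$ by $tu$ with $t\in\R$. Since $pa=\sin^2\theta$, the discriminant condition for the resulting quadratic is \eqref{eq:matrix}. The second inequality in \eqref{eq:angle} gives the same condition.

(b) Convolution with a nonnegative mollifier preserves $\cF(\mu,L,\theta)$, and it leaves a bilinear coupling matrix unchanged. For a mollified function, take the averages of the Hessian blocks along the segment joining the two points. They satisfy \eqref{eq:matrix} by (a) and the Cauchy--Schwarz inequality, and their norms are at most $L$. Let the mollifier shrink and pass to a convergent subsequence.

(c) Put $s_x=\Delta x^\top A\Delta x$ and $s_y=\Delta y^\top D\Delta y$. Since $\Delta T_x=0$, we have $s_x=-\Delta x^\top M\Delta y\le\tan\theta\sqrt{s_xs_y}$. Thus $s_x\le s_y\tan^2\theta$ and $Q=s_x+s_y$, which gives $\mu\norm{\Delta x}^2\le s_x\le Q\sin^2\theta$.
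\end{proof}

\begin{example}
\label{ex:examples}
The function $x^2-y^2+\sin x\sin y$ studied in \cite{nod} is $\theta$-coupled with $\tan\theta=1/2$.

A less uniform example comes from $\ell_r$ regression with $r>2$. Up to a constant factor, its objective is the maximum over $y\ge0$ of
\[
\sum_i\Bigl((b_i^\top x-c_i)^2\,y_i^{1-2/r}-y_i\Bigr),
\]
and alternating best responses give iteratively reweighted least squares. On $y>0$, this function is $\theta$-coupled with $\tan^2\theta=r-2$, whatever the data are.

Finally, if $L\cos\theta\ge\mu$, the quadratic
\[
\frac{L\cos\theta}{2}(x_1^2-y_1^2)+L\sin\theta\;x_1y_1+\frac\mu2(x_2^2-y_2^2)
\]
belongs to $\cF(\mu,L,\theta)$ and has $L_{xy}=L\sin\theta$. Every decomposition $T=\nabla\phi+S$ leaves the skew part of the Jacobian in $S$, so also $L_S\ge L\sin\theta$.
\end{example}

\section{Idealized formulation}
\label{sec:ideal}

We first describe the main step of NSB with its subproblems solved exactly. Dividing $\cL$ by $\mu$, we assume $\mu=1$.

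Fix a point $\bar z=(\bar x,\bar y)$. An ordinary best response of the minimizing player holds the opponent at $\bar y$. We instead let the opponent move at a quadratic price. For $\lambda\ge0$, define
\begin{equation}
\cK_\lambda(x,y)=\cL(x,y)-\frac\lambda2\norm{y-\bar y}^2 ,
\label{eq:soft}
\end{equation}
with saddle point $z(\lambda)=(x(\lambda),y(\lambda))$ and saddle value $V(\lambda)$. We call $x(\lambda)$ a \emph{soft best response} to $\bar y$. Note that $x(0)=x_\star$. Increasing $\lambda$ makes the problem easier, and the following theorem shows that the resulting error grows very slowly.

\begin{theorem}
\label{thm:soft}
Let $\cL\in\cF(1,L,\theta)$ and $B=2^j$ for an integer $j\ge1$. Then
\[
\norm{x(B-1)-x_\star}\le\sin\theta\,\sqrt{\log_2B}\;\norm{T(\bar z)} .
\]
\end{theorem}

\begin{proof}
Put $\lambda_i=2^i-1$ and $v_i=y(\lambda_i)-\bar y$ for $0\le i\le j$. The optimality conditions are
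\[
T_x(z(\lambda_i))=0,\qquad T_y(z(\lambda_i))=-\lambda_iv_i .
\]
For the pair $z(\lambda_i),z(\lambda_{i+1})$, write $d_i=v_i-v_{i+1}$. Then $P=0$, and $Q$ equals
\[
Q_i=2^i\inner{v_{i+1},d_i}-\lambda_i\norm{d_i}^2 .
\]
Strong monotonicity gives $Q_i\ge\norm{d_i}^2$. Hence $\norm{d_i}^2\le\inner{v_{i+1},d_i}$, so $\norm{d_i}\le\norm{v_{i+1}}$ and
\[
Q_i\le2^i\norm{v_{i+1}}^2 .
\]

Let $\psi(y)=\min_x\cL(x,y)$. Then $V(\lambda)$ is the maximum of $\psi(y)-\frac\lambda2\norm{y-\bar y}^2$, attained at $y(\lambda)$. Using $y(\lambda_{i+1})$ as a candidate for $\lambda=\lambda_i$ gives
\[
V(\lambda_i)\ge V(\lambda_{i+1})+\frac{2^i}{2}\norm{v_{i+1}}^2\ge V(\lambda_{i+1})+\frac{Q_i}2 .
\]
By strong concavity and strong convexity,
\begin{align*}
V(0)&\le\max_y\cL(\bar x,y)\le\cL(\bar z)+\tfrac12\norm{T_y(\bar z)}^2,\\
V(\lambda_j)&\ge\psi(\bar y)\ge\cL(\bar z)-\tfrac12\norm{T_x(\bar z)}^2 .
\end{align*}
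Therefore $\sum_{i<j}Q_i\le\norm{T(\bar z)}^2$. Lemma~\ref{lem:angle}(c) and the Cauchy--Schwarz inequality now yield
\[
\norm{x(\lambda_j)-x(0)}\le\sin\theta\sum_{i<j}\sqrt{Q_i}\le\sin\theta\,\sqrt j\,\norm{T(\bar z)} . \qedhere
\]
\end{proof}

The same estimate holds with the players exchanged. We can therefore approximate $x_\star$ and $y_\star$ by solving two separate games, with $\log B$ as large as a constant times $\theta^{-2}$. In the next section, Nesterov's momentum reduces each game to $O(\sqrt B)$ problems whose condition number is about $B$ times smaller. The recursion loses one constant factor for each factor $B$ in the condition number, which adds $O(1/\log B)=O(\theta^2)$ to the exponent.

\section{Algorithm}
\label{sec:alg}

Assume that $\sin^2\theta\le2^{-31}$, and let $J\ge32$ be the largest even integer with
\begin{equation}
J\sin^2\theta\le2^{-26}.
\label{eq:J}
\end{equation}
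We define $\NSB(\cL,z_0)$ for $\cL\in\cF(\mu,L,\theta)$ by recursion on $q=L/\mu-1$. Each call first divides its objective by its strong convexity parameter, so we describe the case $\mu=1$. Passing from $\cL$ to $\cL^{\lambda,c}$ then replaces $q$ by $q/(1+\lambda)$, and one query to $\cL^{\lambda,c}$ costs one query to $\cL$.

If $q\le1$, NSB takes ten steps $z\leftarrow z-\frac14T(z)$ from $z_0$ and returns the result. Otherwise, it sets
\[
B=\min\bigl\{2^J,\,4^{\lceil\log_4q\rceil}\bigr\},\qquad \lambda=B-1,\qquad\alpha=\frac1{\sqrt B},
\]
so that $4\le B<4q$, and performs the following steps.
\begin{enumerate}
\item Compute $\bar z=\NSB(\cL^{15,z_0},z_0)$.
\item Starting from $z^0=(x^0,y^0)=\bar z$ and $w^0=\bar x$, run
\begin{equation}
\begin{aligned}
\widetilde x^k&=\frac{x^{k-1}+\alpha w^{k-1}}{1+\alpha},\qquad c^k=(\widetilde x^k,\bar y),\\
z^k=(x^k,y^k)&=\NSB\Bigl(\cL^{\lambda,c^k},\ \NSB\bigl(\cL^{\lambda,c^k},(\widetilde x^k,y^{k-1})\bigr)\Bigr),\\
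w^k&=(1-\alpha)w^{k-1}+\alpha\bigl(x^k-T_x(z^k)\bigr)
\end{aligned}
\label{eq:inner}
\end{equation}
for $k=1,\dots,20\sqrt B$. Let $x'$ be the last $x^k$.
\item Repeat Step 2 from the same $\bar z$ with the players exchanged, obtaining $y'$.
\item With $z'=(x',y')$, return $\NSB(\cL^{15,z'},z')$.
\end{enumerate}

Steps 1 and 4 use regularization to convert a distance bound into a residual bound, a familiar device in convex minimization \cite{allenzhu}. Steps 2 and 3 approximate the two soft best responses. Iteration \eqref{eq:inner} is an accelerated proximal point method \cite{guler} with relative errors \cite{ms}. Related inner loops for minimax problems appear in \cite{ljj,wangli}, and without logarithmic overhead in \cite{kg,podlipnova}. What is new is the use of Theorem~\ref{thm:soft} to separate the players, and the recursion that this allows.

\begin{theorem}
\label{thm:upper}
Let $\sin^2\theta\le2^{-31}$ and $\cL\in\cF(\mu,L,\theta)$. Then $z=\NSB(\cL,z_0)$ satisfies
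\begin{equation}
\norm{T(z)}\le\frac\mu2\norm{z_0-z_\star},
\label{eq:guarantee}
\end{equation}
and it is computed with at most $4800\,\kappa^{1/2+8/J}$ queries.
\end{theorem}

The proof uses the following estimate for \eqref{eq:inner}.

\begin{lemma}
\label{lem:inner}
Let $\mu=1$. Suppose that the residuals $e^k=T(z^k)+\lambda(z^k-c^k)$ in \eqref{eq:inner} satisfy
\begin{equation}
\norm{e^k}\le\frac B3\,\norm{z^k-(\widetilde x^k,y^{k-1})}\qquad\text{for all }k\ge1.
\label{eq:relerr}
\end{equation}
Then $\norm{x^k-x(\lambda)}^2\le4(1-\alpha)^k\norm{T(\bar z)}^2$.
\end{lemma}

\begin{proof}
Write $\cK=\cK_\lambda$, $V=V(\lambda)$, $x^\circ=x(\lambda)$, and $g^k=T_x(z^k)=\nabla_x\cK(z^k)$. The function $\cK$ is $1$-strongly convex in $x$ and $B$-strongly concave in $y$. Define
\[
E_k=\cK(z^k)+\frac1B\norm{\nabla_y\cK(z^k)}^2-V,\qquad
\Psi_k=E_k+\frac12\norm{w^k-x^\circ}^2 .
\]
Since $\max_y\cK(\cdot,y)$ is $1$-strongly convex with minimum $V$ at $x^\circ$,
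\begin{equation}
\Psi_k\ge E_k\ge\max_y\cK(x^k,y)-V\ge\frac12\norm{x^k-x^\circ}^2 .
\label{eq:valid}
\end{equation}
Strong convexity and $\cK(x^\circ,y^k)\le V$ give, for $k\ge0$,
\begin{equation}
\cK(z^k)-V\le\inner{g^k,x^k-x^\circ}-\frac12\norm{x^k-x^\circ}^2 .
\label{eq:one}
\end{equation}

Fix $k\ge1$, and put $d_x=x^k-\widetilde x^k$ and $d_y=y^k-y^{k-1}$. Strong concavity and Young's inequality give
\[
\cK(x^{k-1},y^k)\le\cK(z^{k-1})+\inner{\nabla_y\cK(z^{k-1}),d_y}-\frac B2\norm{d_y}^2
\le V+E_{k-1}-\frac B4\norm{d_y}^2 .
\]
By convexity in $x$, it follows that
\begin{equation}
\cK(z^k)-V\le E_{k-1}+\inner{g^k,x^k-x^{k-1}}-\frac B4\norm{d_y}^2 .
\label{eq:two}
\end{equation}
Expanding the update of $w^k$ and using convexity of the squared norm, we also have
\begin{equation}
\begin{aligned}
\frac12\norm{w^k-x^\circ}^2&\le\frac{1-\alpha}2\norm{w^{k-1}-x^\circ}^2+\frac\alpha2\norm{x^k-x^\circ}^2+\frac{\alpha^2}2\norm{g^k}^2\\
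&\quad-\alpha\inner{g^k,(1-\alpha)w^{k-1}+\alpha x^k-x^\circ} .
\end{aligned}
\label{eq:three}
\end{equation}
Form $\alpha\times\eqref{eq:one}+(1-\alpha)\times\eqref{eq:two}+\eqref{eq:three}$. The inner products add up to $(1-\alpha^2)\inner{g^k,d_x}$. The two blocks of $e^k$ are $e^k_x=g^k+\lambda d_x$ and $e^k_y=-\nabla_y\cK(z^k)$. Since $\alpha^2=1/B$ and $1-\alpha^2=\lambda/B$,
\[
(1-\alpha^2)\inner{g^k,d_x}+\frac{\alpha^2}2\norm{g^k}^2=\frac{\norm{e^k_x}^2-\lambda^2\norm{d_x}^2}{2B}.
\]
Consequently,
\[
\Psi_k\le(1-\alpha)\Psi_{k-1}+\frac1B\norm{e^k}^2-\frac{\lambda^2}{2B}\norm{d_x}^2-\frac{(1-\alpha)B}4\norm{d_y}^2 .
\]
As $B\ge4$, both $\lambda^2/(2B)$ and $(1-\alpha)B/4$ are at least $B/8$. By \eqref{eq:relerr}, the error term is at most $\frac B9(\norm{d_x}^2+\norm{d_y}^2)$. Thus $\Psi_k\le(1-\alpha)\Psi_{k-1}$.

Finally, the saddle operator of $\cK$ equals $T(\bar z)$ at $\bar z$, so $\norm{\bar x-x^\circ}\le\norm{T(\bar z)}$ by \eqref{eq:resdist}. Then \eqref{eq:one} with $k=0$ gives
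\[
\Psi_0\le\inner{g^0,\bar x-x^\circ}+\frac1B\norm{T_y(\bar z)}^2\le2\norm{T(\bar z)}^2 ,
\]
and \eqref{eq:valid} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Normalize $\mu=1$ and put $R=\norm{z_0-z_\star}$. Every recursive call divides $q$ by at least $4$, so we may use induction on the depth of the recursion. By \eqref{eq:resdist}, any call satisfying \eqref{eq:guarantee} also halves the distance to its saddle point.

If $q\le1$, then $L\le2$. Each of the ten steps multiplies the squared distance by at most $1-\frac12+\frac{L^2}{16}\le\frac34$. The final residual is at most $2(3/4)^5R<R/2$.

Now let $q>1$, and let $\widehat z$ be the saddle point of $\cL^{15,z_0}$. Since $T(\widehat z)=15(z_0-\widehat z)$, monotonicity gives $\inner{z_0-\widehat z,\widehat z-z_\star}\ge0$, and hence $\norm{z_0-\widehat z}\le R$. The function $\cL^{15,z_0}$ is $16$-SCSC, so the induction hypothesis yields
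\[
\norm{T(\bar z)+15(\bar z-z_0)}\le8R,\qquad\norm{\bar z-\widehat z}\le\frac R2 .
\]
Therefore
\begin{equation}
\norm{T(\bar z)}\le8R+15\cdot\frac32R\le32R .
\label{eq:clean}
\end{equation}

Next we verify \eqref{eq:relerr}. Let $R_k$ be the distance from $(\widetilde x^k,y^{k-1})$ to the saddle point of $\cL^{\lambda,c^k}$, which is $B$-SCSC. After the two calls in \eqref{eq:inner}, the distance is at most $R_k/4$ and $\norm{e^k}\le BR_k/4$. The point has thus moved by at least $3R_k/4$, which proves \eqref{eq:relerr}.

Lemma~\ref{lem:inner} and $4e^{-20}<2^{-26}$ give $\norm{x'-x(\lambda)}\le2^{-13}\norm{T(\bar z)}$. Theorem~\ref{thm:soft} and \eqref{eq:J} give $\norm{x(\lambda)-x_\star}\le2^{-13}\norm{T(\bar z)}$. The same bounds hold for the other player, so
\[
\norm{z'-z_\star}\le2^{-11}\norm{T(\bar z)}\le\frac R{64}.
\]
Applying the argument for \eqref{eq:clean} to Step 4 proves \eqref{eq:guarantee}.

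It remains to bound the number of queries $N(q)$. We have $N(q)=10$ for $q\le1$. For $q>1$,
\[
N(q)\le2N(q/16)+40\sqrt B\,\bigl(2N(q/B)+1\bigr)\le2N(q/16)+120\sqrt B\,N(q/B).
\]
Set $\beta=\frac12+\frac8J\le\frac34$. We claim that $N(q)\le4800q^\beta$ for $q\ge1/16$. This is clear for $q\le1$. For $q>1$, both recursive arguments exceed $1/16$, and the first term is at most $2400q^\beta$ by induction. If $B=2^J$, the second term is at most
\[
120\,B^{1/2-\beta}\cdot4800q^\beta=\frac{120}{256}\cdot4800q^\beta\le2400q^\beta .
\]
Otherwise $q\le B<4q$, so $N(q/B)=10$ and the second term is at most $2400\sqrt q$. This proves the claim. Since $\max\{1,q\}\le\kappa$, the stated count follows.
\end{proof}

Restarting gives a linear rate.

\begin{corollary}
\label{cor:upper}
For every $\theta\in(0,\pi/2)$, a deterministic method finds an $\epsilon$-accurate point of each $\cL\in\cF(\mu,L,\theta)$ with
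\[
O\Bigl(\kappa^{\min\{1,\ 1/2+C\sin^2\theta\}}\log\frac1\epsilon\Bigr)
\]
queries, where $C=2^{30}$ and the implied constant is absolute.
\end{corollary}

\begin{proof}
If $\sin^2\theta\le2^{-31}$, then $J\ge2^{-27}/\sin^2\theta$, so $8/J\le C\sin^2\theta\le\frac12$. In this case, run NSB $\lceil\log_2(1/\epsilon)\rceil$ times. Otherwise the stated exponent is $1$, and the extragradient method applies.
\end{proof}

In particular, the complexity $O(\sqrt\kappa\log\frac1\epsilon)$ of NAG is retained when $\theta=O(1/\sqrt{\log\kappa})$.

\subsection{Bilinear coupling case}

Suppose that
\[
\cL(x,y)=g(x)+x^\top My-h(y).
\]
The curvature of each player is now independent of the opponent, so $g$ can serve as one global reference function. The next result is an application of the Bregman gradient method for relatively smooth problems \cite{bbt,lfn}.

\begin{proposition}
\label{prop:bilinear}
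For bilinearly coupled $\cL\in\cF(\mu,L,\theta)$, a deterministic method finds an $\epsilon$-accurate point with
\[
O\Bigl(\frac{\sqrt\kappa}{\cos^2\theta}\,\log^2\frac{\kappa}{\epsilon\cos\theta}\Bigr)
\]
queries.
\end{proposition}

\begin{proof}
Normalize $\mu=1$, and put $\eta=\cos^2\theta$ and $R=\norm{z_0-z_\star}$. Let $\Phi(x)=\max_y\cL(x,y)$, with maximizer $Y(x)$. The map $Y$ is $\kappa$-Lipschitz, $\nabla\Phi(x)=T_x(x,Y(x))$, and $\Phi-g$ is convex.

Apply Lemma~\ref{lem:angle}(b) to two points on the graph of $Y$. There $\Delta T_y=0$ and $A\Delta x=\Delta\nabla g$. Hence \eqref{eq:matrix} gives
\[
\Delta x^\top M\Delta y=\Delta y^\top D\Delta y\le\tan^2\theta\,\inner{\Delta\nabla g,\Delta x}.
\]
Thus $\eta\inner{\Delta\nabla\Phi,\Delta x}\le\inner{\Delta\nabla g,\Delta x}$, so $g-\eta\Phi$ is convex. In terms of the Bregman divergence $\mathcal D_f(u,v)=f(u)-f(v)-\inner{\nabla f(v),u-v}$, we have $\eta\mathcal D_\Phi\le\mathcal D_g\le\mathcal D_\Phi$.

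Consider iterates with $\nabla g(x_{k+1})=\nabla g(x_k)-\eta\nabla\Phi(x_k)+e_k$. The three-point identity gives
\begin{align*}
\mathcal D_g(x_\star,x_{k+1})
&=\mathcal D_g(x_\star,x_k)-\eta\mathcal D_\Phi(x_\star,x_k)-\mathcal D_g(x_{k+1},x_k)+\eta\mathcal D_\Phi(x_{k+1},x_k)\\
&\quad-\eta\bigl(\Phi(x_{k+1})-\Phi(x_\star)\bigr)+\inner{e_k,x_{k+1}-x_\star}\\
&\le(1-\eta)\mathcal D_g(x_\star,x_k)+\frac{\norm{e_k}^2}{2\eta},
\end{align*}
where we also used strong convexity of $\Phi$. Let $\epsilon'=\epsilon/(4\kappa)$. If $\norm{e_j}\le\eta\epsilon'R$ for all $j<k$, then
\begin{equation}
\norm{x_k-x_\star}^2\le(1-\eta)^k\kappa R^2+(\epsilon'R)^2 .
\label{eq:bil}
\end{equation}

To implement a step, first approximate $Y(x_k)$ by a point $\widehat y$. Then approximately minimize $g(x)-\inner{\nabla g(x_k)-\eta T_x(x_k,\widehat y),x}$. Its gradient is available because $\nabla g(x)-\nabla g(x_k)=T_x(x,y_0)-T_x(x_k,y_0)$. Both subproblems have condition number at most $\kappa$. By \eqref{eq:bil}, their solutions lie within $O(\kappa^3R)$ of $y_0$ and $x_0$, respectively. Running NAG from these points for $O(\sqrt\kappa\log\frac{\kappa}{\eta\epsilon})$ steps therefore ensures $\norm{e_k}\le\eta\epsilon'R$, and \eqref{eq:bil} holds for all $k$ by induction.

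After $O(\eta^{-1}\log\frac\kappa\epsilon)$ outer steps, $\norm{x_k-x_\star}\le\sqrt2\,\epsilon'R$. Computing $Y(x_k)$ to within $\epsilon'R$ then gives an $\epsilon$-accurate pair.
\end{proof}

\subsection{Oracle models and lower bounds}

For general coupling, the exponent $1/2$ is not attainable at any positive angle.

\begin{theorem}
\label{thm:lower}
Let $\theta\in(0,\pi/2)$ and $\kappa\ge128$. Suppose that a deterministic method returns an $\epsilon$-accurate point after at most $N$ queries for every $\cL\in\cF(\mu,L,\theta)$. Then
\[
N\ge\frac{\kappa^{1/(1+\cos\theta)}}{64\log_2\kappa}\,\ln\frac1\epsilon .
\]
Instances of dimension $O(1+N\log\kappa)$ suffice for this conclusion.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The hard instance is a smoothed chain of links $\xi_+^{p}v^{a}$, similar to the regression terms in Example~\ref{ex:examples}. Here $\xi$ is a shifted difference of neighboring coordinates of the minimizing player. If the maximizing player pays $\frac\lambda2v^2$, the link acts as a spring with stiffness of order $\lambda^{-a/p}$. At coordinates that the method has not yet found, the effective price $\lambda$ is of order $L$. The springs there are soft, and a query reveals only $O(\log\kappa)$ new coordinates. At the solution, the price is of order $\mu$. The springs are then $\kappa^{a/p}$ times stiffer, and the solution extends over about $\sqrt{\kappa^{1+a/p}}=\kappa^{1/p}$ coordinates.

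Let $N_\star(\kappa,\theta)$ be the least number of queries with which a deterministic method can guarantee a $\frac12$-accurate point on $\cF(1,\kappa,\theta)$, and define
\[
\gamma(\theta)=\limsup_{\kappa\to\infty}\frac{\log N_\star(\kappa,\theta)}{\log\kappa}.
\]
Theorem~\ref{thm:lower} and Corollary~\ref{cor:upper} give the following.

\begin{corollary}
\label{cor:exponent}
For all $\theta\in(0,\pi/2)$,
\[
\frac12+\frac12\tan^2\frac\theta2\ \le\ \gamma(\theta)\ \le\ \min\Bigl\{1,\ \frac12+2^{30}\sin^2\theta\Bigr\}.
\]
In particular, $\gamma(\theta)=\frac12+\Theta(\theta^2)$, and $\gamma(\theta)\to1$ as $\theta\to\pi/2$.
\end{corollary}

The angle also makes sense for operators that do not come from a saddle function. If $H$ and $K$ are the symmetric and skew parts of the Jacobian, consider the sector condition
\begin{equation}
\norm{H^{-1/2}KH^{-1/2}}\le\tan\theta .
\label{eq:sector}
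\end{equation}
For a $C^2$ SCSC function, this is exactly \eqref{eq:intro}. Without the saddle structure, however, the loss in the exponent is at least linear in $\theta$.

\begin{proposition}
\label{prop:operator}
Let $\theta\in(0,\pi/2)$ and $\kappa\ge128$. Suppose that a deterministic method returns an $\epsilon$-accurate zero after at most $N$ evaluations for every affine, $\mu$-strongly monotone, $L$-Lipschitz operator satisfying \eqref{eq:sector}, in every dimension. Then
\[
N\ge\frac1{20}\,\kappa^{\pi/(2\pi-2\theta)}\ln\frac1\epsilon .
\]
\end{proposition}

This exponent comes from the classical relation between iterative methods and polynomial approximation on the spectrum \cite{azizian,nevanlinna}. Appendix~\ref{app:operator} gives a direct proof. For all sufficiently small $\theta>0$, we conclude that
\[
\frac12<\gamma(\theta)<\frac{\pi}{2\pi-2\theta}.
\]
Thus bilinear minimax problems, general minimax problems, and monotone equations have three different complexity exponents under the same parameters $(\mu,L,\theta)$. Shugart and Altschuler \cite{sa} previously separated quadratic minimax problems from the corresponding variational inequalities by a constant factor, without an angle restriction.

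\section{Conclusion}

When coupling is measured against local curvature, the optimal deterministic exponent for smooth SCSC minimax optimization is $\frac12+\Theta(\theta^2)$. Bilinear problems keep the exponent $\frac12$ because the curvature that controls their coupling belongs to a single convex function. In a general problem, one player can switch the other player's curvature on and off. Our lower bound shows that this has a polynomial cost, even though every Jacobian has a favorable decomposition.

The exact value of $\gamma(\theta)$ remains open, and our upper bound is far from the lower bound at moderate angles. It would be interesting to know whether $\gamma(\theta)=1/(1+\cos\theta)$. We also leave open whether the lower bound persists for randomized methods, or for methods with access to the parts of an Asplund decomposition.

\appendix

\section{Proof of Theorem~\ref{thm:lower}}
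\label{app:lower}

We use the standard framework of chain functions and resisting oracles \cite{carmon,ny}. Smoothing a hard instance by infimal convolution is also an established idea \cite{gn}. The new ingredient is the link between consecutive coordinates.

Recall that $p=1+\cos\theta$ and $a=1-\cos\theta$, so $p+a=2$. Define the convex-concave function
\[
\ell(\xi,v)=\xi_+^p\,v^a,\qquad\xi\in\R,\ v\ge0 .
\]
On the set $\Omega=\{v>0\}\cup\{\xi\le0,\ v=0\}$, its partial derivatives are
\[
(t,\sigma)=
\begin{cases}
(p\,\xi^{p-1}v^a,\ a\,\xi^pv^{a-1}),&\xi>0,\\
(0,0),&\xi\le0 .
\end{cases}
\]

\begin{lemma}
\label{lem:link}
For any two points of $\Omega$, the numbers $P=\Delta t\,\Delta\xi$ and $Q=-\Delta\sigma\,\Delta v$ satisfy \eqref{eq:angle}.
\end{lemma}

\begin{proof}
For $\xi,v>0$,
\[
\frac{\ell_{\xi v}^2}{\ell_{\xi\xi}\,(-\ell_{vv})}=\frac{pa}{(p-1)(1-a)}=\tan^2\theta .
\]
Lemma~\ref{lem:angle}(a) and continuity prove the claim on $\{\xi\ge0,\ v>0\}$. It is trivial on $\{\xi\le0\}$. A segment in $\{v>0\}$ that crosses $\xi=0$ can be split at the crossing, because $P$ and $Q$, divided by the length of the segment, are additive along a line. Finally, a point $(\xi,0)\in\Omega$ is the limit of the points $(\xi,v)$ as $v\downarrow0$, and all of these have $(t,\sigma)=(0,0)$.
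\end{proof}

\paragraph{The instance.}
Scaling the objective, we may assume that $\mu=8/(\kappa-1)$ and $L=8+\mu$. Set
\[
\nu=\frac{8\mu}{8+\mu}=\frac8\kappa,\qquad
\delta=\nu^{1/p},\qquad
\rho=1-2\delta,\qquad
m=\Bigl\lceil\log_2\frac1\delta\Bigr\rceil,\qquad
n=2mN+1 .
\]
Since $\kappa\ge128$ and $1<p<2$, we have $\delta\le\frac14$, $\rho\ge\frac12$, and $m\le\log_2\kappa$.

For $u$ in the box $\mathcal U=\prod_{i=1}^n[0,\rho^i]$, put $u_0=1$ and
\[
\xi_i=u_{i-1}-u_i-\delta\rho^{i-1},\qquad i=1,\dots,n .
\]
For $x,y\in\R^n$, define
\begin{align}
\cH(x,y)&=\min_{u\in\mathcal U}\ \max_{v\ge0}\ \Bigl\{\sum_{i=1}^n\ell(\xi_i,v_i)+4\norm{u-x}^2-4\norm{v-y}^2\Bigr\},\label{eq:H}\\
\cL_0(x,y)&=\cH(x,y)+\frac\mu2\norm x^2-\frac\mu2\norm y^2 .\notag
\end{align}
The objective in \eqref{eq:H} is continuous and SCSC on a product of closed convex sets. It therefore has a unique saddle point $(u,v)$, and the minimum and maximum can be interchanged.

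If $\xi_i>0$, the slope of $\ell(\xi_i,\cdot)$ at zero is infinite, so $v_i>0$. Thus $(\xi_i,v_i)\in\Omega$ for every $i$. Let $(t_i,\sigma_i)$ be the corresponding partial derivatives, and set $t_{n+1}=0$. With $\mathcal N$ denoting the normal cone, the saddle point is characterized by
\begin{align}
8(x_i-u_i)&\in t_{i+1}-t_i+\mathcal N_{[0,\rho^i]}(u_i),\label{eq:kktu}\\
8(y_i-v_i)&\in-\sigma_i+\mathcal N_{[0,\infty)}(v_i).\label{eq:kktv}
\end{align}

\begin{lemma}
\label{lem:class}
The function $\cH$ is convex-concave, $8$-smooth, and $\theta$-coupled. Its saddle operator is $S=(S_x,S_y)=8(x-u,\ y-v)$. In particular, $\cL_0\in\cF(\mu,L,\theta)$.
\end{lemma}

\begin{proof}
For fixed $y$, the function $\cH(\cdot,y)$ is the Moreau envelope of a closed proper convex function, with proximal point $u$. Hence it is convex and has gradient $8(x-u)$. After interchanging the minimum and maximum, the same argument applies to $-\cH(x,\cdot)$.

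Consider two inputs. Normal cones are monotone, and $\sum_i(\Delta t_{i+1}-\Delta t_i)\Delta u_i=\sum_i\Delta t_i\,\Delta\xi_i$. Thus \eqref{eq:kktu} and \eqref{eq:kktv} give
\begin{align*}
\inner{\Delta S_x,\Delta x}&=\tfrac18\norm{\Delta S_x}^2+\inner{\Delta S_x,\Delta u}
\ge\tfrac18\norm{\Delta S_x}^2+\sum_i\Delta t_i\,\Delta\xi_i,\\
\inner{\Delta S_y,\Delta y}&=\tfrac18\norm{\Delta S_y}^2+\inner{\Delta S_y,\Delta v}
\ge\tfrac18\norm{\Delta S_y}^2-\sum_i\Delta\sigma_i\,\Delta v_i .
\end{align*}
Combining these with weights $(p,a)$ or $(a,p)$ and applying Lemma~\ref{lem:link} proves \eqref{eq:angle}. The average of the two combinations gives $\inner{\Delta S,\Delta z}\ge\frac18\norm{\Delta S}^2$. Hence $S$ is $8$-Lipschitz, and $\cH$ is jointly continuously differentiable.
\end{proof}

\paragraph{A query reveals few coordinates.}
Say that $(x,y)$ is \emph{supported on $k$} if $x_j=y_j=0$ for all $j>k$.

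\begin{lemma}
\label{lem:chain}
If $(x,y)$ is supported on $k\ge0$, then $S(x,y)$ is supported on $k+m$.
\end{lemma}

\begin{proof}
Let $k<j\le n$. If $\xi_j\le0$, then \eqref{eq:kktv} gives $v_j=0$, and $t_j=0$. If $\xi_j>0$, then $8v_j=a\,\xi_j^pv_j^{a-1}$. Since $2-a=p$, this means $v_j=(a/8)^{1/p}\xi_j\le\xi_j$. In both cases,
\[
v_j\le(\xi_j)_+,\qquad t_j\le2(\xi_j)_+ .
\]
If $u_j>0$, the normal cone in \eqref{eq:kktu} contains only nonnegative numbers, so $8u_j\le t_j-t_{j+1}\le t_j$. Whether or not $u_j$ is positive, we obtain
\[
u_j\le\tfrac14(\xi_j)_+\le\tfrac14\bigl(u_{j-1}-\delta\rho^{j-1}\bigr)_+ .
\]
As $\rho\ge\frac12$, the ratio $u_j/\rho^j$ is at most half of $u_{j-1}/\rho^{j-1}$. Moreover, $u_k/\rho^k\le1$ regardless of the size of the query. For $j>k+m$, it follows that $u_{j-1}\le2^{-m}\rho^{j-1}\le\delta\rho^{j-1}$. Hence $\xi_j\le0$ and $u_j=v_j=0$. The formula for $S$ proves the claim.
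\end{proof}

\paragraph{The solution has a long tail.}

\begin{lemma}
\label{lem:solution}
The saddle point of $\cL_0$ is $z_\star=\frac8{8+\mu}(u,v)$, where
\[
u_i=\rho^i,\qquad v_i=a^{1/p}\rho^{i-1}.
\]
Every $z$ supported on $mN$ satisfies $\norm{z-z_\star}^2\ge\frac12\rho^{2mN}\norm{z_\star}^2$.
\end{lemma}

\begin{proof}
For these vectors, $8(z_\star-(u,v))=-\nu(u,v)=-\mu z_\star$. It therefore suffices to verify \eqref{eq:kktu} and \eqref{eq:kktv} at the input $z_\star$, for then $S(z_\star)+\mu z_\star=0$.

We have $\xi_i=\delta\rho^{i-1}$. Using $\delta^p=\nu$ and $p+a=2$,
\[
\sigma_i=\nu\,a^{1/p}\rho^{i-1}=\nu v_i,\qquad
t_i=p\,a^{a/p}\,\delta^{p-1}\rho^{i-1}.
\]
The first identity is \eqref{eq:kktv}. Since $u_i$ is at its upper bound, \eqref{eq:kktu} requires only that $t_i-t_{i+1}\ge\nu\rho^i$. Now $t_{i+1}\le\rho t_i$ for all $i\le n$, and $a^{a/p}\ge a^a\ge e^{-1/e}>\frac12$. Hence
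\[
t_i-t_{i+1}\ge2\delta t_i=2p\,a^{a/p}\,\nu\rho^{i-1}\ge\nu\rho^i ,
\]
as required.

Both blocks of $z_\star$ are proportional to $(\rho^i)_{i\le n}$. Since $n=2mN+1$,
\[
\sum_{i=mN+1}^n\rho^{2i}=\rho^{2mN}\sum_{i=1}^{mN+1}\rho^{2i}\ge\frac12\rho^{2mN}\sum_{i=1}^n\rho^{2i},
\]
which proves the last assertion.
\end{proof}

\paragraph{The resisting oracle.}
Let $d=n+N+1$. For matrices $U,W\in\R^{d\times n}$ with orthonormal columns, define
\[
\cL_{U,W}(x,y)=\cH(U^\top x,W^\top y)+\frac\mu2\norm x^2-\frac\mu2\norm y^2 .
\]
By Lemma~\ref{lem:class}, this function belongs to $\cF(\mu,L,\theta)$. Its saddle point is $(Ux_\star,Wy_\star)$.

Run the method from the origin. We may assume that it makes exactly $N$ queries. When it submits its $k$-th query, choose columns $(k-1)m+1,\dots,km$ of $U$ orthogonal to all earlier columns and to the $x$-parts of the first $k$ queries. After it returns its output, choose the remaining columns orthogonal to all earlier columns and to the $x$-parts of all queries and of the output. Choose $W$ in the same way using the $y$-parts. Each column is subject to at most $n+N<d$ orthogonality constraints, so these choices are possible.

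For every such completion, the image of the $k$-th query under $(U^\top,W^\top)$ is supported on $(k-1)m$. By Lemma~\ref{lem:chain}, the value and gradient of $\cL_{U,W}$ at that query depend only on the first $km$ columns. The answers can therefore be given as the queries arrive, and they are consistent with the final instance.

The image of the output is supported on $mN$. If the output is $\epsilon$-accurate, Lemma~\ref{lem:solution} forces
\[
\rho^{2mN}\le2\epsilon^2\le\epsilon .
\]
Finally, $\ln(1/\rho)\le4\delta\le32\kappa^{-1/p}$ and $m\le\log_2\kappa$. Hence
\[
N\ge\frac{\ln(1/\epsilon)}{2m\ln(1/\rho)}\ge\frac{\kappa^{1/p}}{64\log_2\kappa}\,\ln\frac1\epsilon ,
\]
which proves Theorem~\ref{thm:lower}. \hfill$\square$

\section{Proof of Proposition~\ref{prop:operator}}
\label{app:operator}

By scaling, assume that $\mu=4/(\kappa-1)$ and $L=4+\mu$. Put $\tau=2-2\theta/\pi\in(1,2)$ and expand
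\[
f(\zeta)=-\zeta^{-1}(1-\zeta)^\tau=\sum_{j\ge-1}f_j\zeta^j .
\]
The coefficients are real and absolutely summable, and $f_{-1}=-1$. Let $F$ be the Toeplitz operator on $\ell^2$ with entries $F_{ij}=f_{j-i}$ for $i,j\ge1$, where $f_j=0$ for $j<-1$. Up to sign, this is the shifted Gr\"unwald fractional difference matrix \cite{mt}.

For $0<\omega<2\pi$,
\[
|f(e^{\mathrm i\omega})|\le4,\qquad\arg f(e^{\mathrm i\omega})=\theta\,(1-\omega/\pi).
\]
By Parseval's identity, $\norm F\le4$ and the numerical range of $F$ lies in the sector $|\arg\zeta|\le\theta$. The same holds for each leading $n\times n$ block $F_n$. Let $H$ and $K$ be the symmetric and skew parts of $F_n$. Testing the numerical range on $u+\mathrm iv$ gives $H\succeq0$ and
\[
2|u^\top Kv|\le\tan\theta\,(u^\top Hu+v^\top Hv).
\]
Hence, for any matrix $U$ with $n$ orthonormal columns, the operator
\[
T_U(z)=U(F_nU^\top z-e_1)+\mu z
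\]
is $\mu$-strongly monotone, is $L$-Lipschitz, and satisfies \eqref{eq:sector}. Here $e_1$ is the first coordinate vector.

Let $\rho\in(0,1)$ solve $(1-\rho)^\tau=\mu\rho$, so that $f(\rho)=-\mu$. The sequence $(\rho^i)_{i\ge1}$ then solves $Fz+\mu z=e_1$. Since $F+\mu I$ is bounded and coercive, the solutions $z^{(n)}$ of $F_nz+\mu z=e_1$ converge to this sequence in $\ell^2$ by C\'ea's lemma. Fix $n>N$ so large that
\[
\sum_{i>N}\bigl(z^{(n)}_i\bigr)^2\ge\frac12\rho^{2N}\norm{z^{(n)}}^2 .
\]

If $z$ vanishes beyond coordinate $k$, then $F_nz-e_1$ vanishes beyond coordinate $k+1$. The resisting oracle of Appendix~\ref{app:lower}, with one matrix $U$ and $m=1$, therefore forces $\rho^{2N}\le2\epsilon^2\le\epsilon$. Since $1-\rho\le\mu^{1/\tau}\le\frac12$, we have $\ln(1/\rho)\le2\mu^{1/\tau}\le10\kappa^{-1/\tau}$. Thus $N\ge\frac1{20}\kappa^{1/\tau}\ln\frac1\epsilon$, and $1/\tau=\pi/(2\pi-2\theta)$. \hfill$\square$

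\end{document}
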